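# Robust Variance Reduction without Indices, and the Value of Adaptive Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite sum with perturbed gradients, variance reduction yields rates that depend on the variance $\tilde\sigma^2$ of the perturbation and not on the variance due to sampling. Existing methods achieve this by knowing which of the $n$ functions they query. We determine, up to logarithmic factors, the price of not knowing, when a randomly drawn function can be queried repeatedly but is never identified. (i) If the algorithm may decide on the fly when to stop querying a function, the optimal number of gradient evaluations is $n^2+\sqrt{nL/\mu}+\tilde\sigma^2/\mu\varepsilon$. The noise term is thus the same as with indices. (ii) If the number of queries must be fixed when the function is drawn, an additional term $n^{3/2}\tilde\sigma/\sqrt{\mu\varepsilon}$ is necessary and sufficient. The upper bounds hold for strongly convex composite problems and depend neither on the dimension nor on the sampling variance.

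## 1. Introduction

This paper is about the composite problem

$$\min_{x\in\mathbb R^p}\{F(x):=f(x)+\psi(x)\},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i(x)=\mathbb E_\rho[\tilde f_i(x,\rho)].\tag{1}$$

Here $n\ge2$, each $f_i$ is convex and $L$-smooth, $\psi$ is proper, closed and convex, and $F$ is $\mu$-strongly convex with $0<\mu\le L$. Gradients are observed through a random perturbation $\rho$, drawn afresh at each evaluation. They are unbiased and have variance at most $\tilde\sigma^2$, where $\tilde\sigma>0$.

Accelerated SGD pays $\sigma^2/\mu\varepsilon$ to reach accuracy $\varepsilon$ (Ghadimi & Lan, 2013). The variance $\sigma^2$ includes the spread of the gradients $\nabla f_i$, and may be arbitrarily larger than $\tilde\sigma^2$. Bietti & Mairal (2017) and Zheng & Kwok (2018) showed how to remove this spread from the rate. Kulunchakov & Mairal (2019) then proposed an accelerated random-SVRG method with complexity

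$$\tilde O\big(n+\sqrt{n\kappa}+S\big),\qquad\text{where}\quad\kappa:=\frac L\mu,\quad S:=\frac{\tilde\sigma^2}{\mu\varepsilon}.\tag{2}$$

Their method makes little use of the indices. It stores neither gradients nor seeds for individual functions, and an inner step only queries one random function twice. Indices are needed only when the gradient at the anchor point is recomputed. Yet one of their motivations for perturbing gradients is privacy, and participants who perturb their answers may also withhold their identity. We therefore ask whether the noise term in (2) survives without indices.

We formalize the question with *sessions*. Opening a session draws a hidden index $i$ uniformly, independently of the past. Querying it at $x\in\operatorname{dom}\psi$ returns a freshly perturbed gradient of $f_i$. Several sessions may be open at once, but the algorithm is not told whether two of them share an index. The cost is the total number of queries. Sessions are *free* if the algorithm may close them whenever it likes. They are *booked* if the number of queries is chosen, and paid for, at opening. That number may depend on all earlier observations.

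Without perturbations, Arjevani (2017) proved that hidden indices force $\Omega(n^2)$ queries. Arjevani et al. (2020) obtained $\tilde O(n^2+n\sqrt\kappa)$ by counting how often each gradient value occurs and rounding the frequencies to multiples of $1/n$. This requires recognizing equal gradients, which noise prevents. Averaging each of their samples down to the target accuracy would already cost $n^2S$. In statistics, repeated draws from a hidden component have been used to identify mixtures (Vandermeulen & Scott, 2015) and, with adaptive stopping, to estimate the fraction of coins whose bias exceeds a threshold (Lee & Valiant, 2021). These works do not address the removal of the sampling variance.

First, we show that with free sessions the optimal complexity is

$$\tilde\Theta\big(n^2+\sqrt{n\kappa}+S\big).\tag{3}$$

The price of anonymity is therefore additive, and it is only logarithmic once $S\ge n^2$. The underlying gradient estimator uses sessions of polylogarithmic average length.

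Second, we show that with booked sessions the optimal complexity is

$$\tilde\Theta\big(n^2+\sqrt{n\kappa}+n^{3/2}\sqrt S+S\big).\tag{4}$$

The new term exceeds $n^2+S$ when $n\ll S\ll n^3$. For $S=n^2$ and $\kappa\le n^3$, adaptive stopping lowers the cost from $n^{5/2}$ to $n^2$.

Throughout, complexity refers to a deterministic query budget that yields $F(x)-F^*\le\varepsilon$ with probability $2/3$. The algorithms know $n,L,\mu,\tilde\sigma$ and a bound $\Delta_0\ge\max(\varepsilon,F(x_0)-F^*)$. A tilde hides logarithms of $n,\kappa,1+S$ and $\Delta_0/\varepsilon$, which we have not optimized. The letters $c$ and $C$ denote positive absolute constants.

## 2. Gradient Estimators without Indices

In this section, we fix a point $x$, write $u_i=\nabla f_i(x)$, and estimate $\bar u=\nabla f(x)$. Proofs for this and later sections are given in the appendix.

### 2.1. Readings and Landmarks

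Let $r_j=2^{-j}\tilde\sigma$. A *reading of level $j$* of a session with index $i$ is a vector $Y$ such that $\|Y-u_i\|\le r_j$. By Chebyshev's inequality, the mean of $36\cdot4^j$ queries is within $r_j/3$ of $u_i$ with probability at least $3/4$. Lemma A.1 then gives a reading with failure probability $\pi$ from $O(4^j\log(1/\pi))$ queries.

Both estimators begin by taking one reading from each of $m_0=\lceil n\log(1000n)\rceil$ sessions. We call these readings $z_1,\dots,z_{m_0}$ the *landmarks*. With probability at least $0.999$, every index occurs among them.

**Ideal runs.** In the analysis, whenever a subroutine misses its stated accuracy, we replace its output by the exact quantity. The resulting ideal run agrees with the real one until the first failure. It is thus enough to analyze the ideal run and add up the failure probabilities.

### 2.2. Free Sessions

We group the $u_i$ into cells of radius about $\tilde\sigma$. The number of indices in each cell is an integer, so it can be recovered exactly. Only the variance within cells then remains. The difficulty is that classifying a gradient at distance $d$ from a boundary takes about $\tilde\sigma^2/d^2$ queries.

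**A random partition.** We use the exponential shifts of Miller et al. (2013). Draw independent standard exponential variables $E_1,\dots,E_{m_0}$, and give each point $y$ the scores $\|y-z_l\|-\tilde\sigma E_l$. The *cell* $l(y)$ is the index of the smallest score. The *margin* $M(y)$ is the difference between the two smallest scores.

**Lemma 1 (Few gradients are close to a boundary).** *Let $A_i=\max(1,8\tilde\sigma/M(u_i))$. In the ideal run, with landmarks of level $0$, we have with probability at least $0.96$*

$$\max_i\|u_i-z_{l(u_i)}\|\le C\tilde\sigma\log n\qquad\text{and}\qquad A:=\frac1n\sum_{i=1}^nA_i\le C\log n.$$

Classifying a session with index $i$ costs about $A_i^2$, and the average of the $A_i^2$ can be of order $n$. Algorithm 1 therefore abandons ambiguous sessions at random and reweights the others. This replaces $A_i^2$ by $A_i$, at the price of a factor $A_i$ in the variance.

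The device combines inverse probability weighting (Horvitz & Thompson, 1952), randomized truncation (Rhee & Glynn, 2015), and adaptive refinement near a threshold (Broadie et al., 2011; Giles & Haji-Ali, 2019). The final rounding is that of Arjevani et al. (2020).

> **Algorithm 1: Gradient estimator with free sessions**
>
> 1. Compute landmarks of level $0$ and draw the partition.
> 2. For $t=1,\dots,N$, open a session and, for $j=0,1,\dots$:
>    - Take a new reading $Y$ of level $j$.
>    - If $M(Y)>2r_j$, set $l_t=l(Y)$ and $W_t=2^j$, query one more gradient $X_t$, and close the session.
>    - Otherwise, with probability $1/2$, set $W_t=0$ and close the session.
> 3. With $p_l=\frac1N\sum_tW_t\mathbf 1\{l_t=l\}$, output
> $$\hat g=\sum_l\frac{\operatorname{round}(np_l)}n\,z_l+\frac1N\sum_{t=1}^NW_t(X_t-z_{l_t}).$$
> Terms with $W_t=0$ are omitted.

**Lemma 2 (Key lemma for adaptive stopping).** *In the ideal run, condition on the partition and on the index $i$ of session $t$, and assume $M(u_i)>0$. Then $l_t=l(u_i)$ whenever $W_t\neq0$, and*

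$$\mathbb E[W_t]=1,\qquad\mathbb E[W_t^2]\le A_i,\qquad\mathbb E\Big[\sum_{\text{levels }j\text{ read}}4^j\Big]\le2A_i.$$

**Theorem 1 (Gradient estimation with free sessions).** *Let $\delta>0$, $\pi\in(0,1/2)$, and $N=\lceil C(n^2\log n+\tilde\sigma^2\delta^{-2}\log^3n)\rceil$. With one session open at a time, $O(N\log n\log N\log(1/\pi))$ queries suffice to find $\hat g$ such that $\|\hat g-\nabla f(x)\|\le\delta$ with probability at least $1-\pi$.*

### 2.3. Booked Sessions

With booked sessions, long sessions can no longer be reserved for gradients near a boundary. We instead split the identity map into a Lipschitz function with small range and a function that is constant near each $u_i$. The mean of the first is estimated by multilevel Monte Carlo (Giles, 2008). The mean of the second is obtained exactly by counting.

We start in dimension one. Suppose that readings of level $j$ are almost surely within $2^{-j}r$ of $u_i$, for a given $r>0$. Let $\Lambda=C\log n$ and $T=4^J\ge\Lambda n^2$. Let $j_0$ be the largest integer with $n4^{j_0}\le T/\Lambda$, and put $d=2^{-j_0}r$.

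**The crowded set.** Compute landmarks of level $j_0$. Let $U$ be the union of all closed intervals $I$ such that

$$0<|I|\le4d\cdot\#\{l:z_l\in I\}.\tag{5}$$

This is the exceptional set from the Hardy–Littlewood maximal inequality. The function $q(y)=|U\cap(-\infty,y]|$ is $1$-Lipschitz with values in $[0,|U|]$. On each connected component $I$ of $U$, the difference $y-q(y)$ equals a constant $b_I$.

**A multilevel measure.** For $j=0,\dots,J$, open $T4^{-j}$ new sessions. From each, take readings $Y_j$ and $Y_{j-1}$ of levels $j$ and $j-1$ (only $Y_0$ when $j=0$). Writing $\hat{\mathbb E}_j$ for the average over these sessions, define the signed measure

$$\hat P=\hat{\mathbb E}_0[\delta_{Y_0}]+\sum_{j=1}^J\hat{\mathbb E}_j[\delta_{Y_j}-\delta_{Y_{j-1}}].$$

At the midpoint $t$ of each gap between components of $U$, round $n\hat P((-\infty,t])$ to the nearest integer. Use the values $0$ and $n$ at the two ends. Successive differences give a count $\hat n_I$ for each component, and the estimator is

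$$\hat u=\int q\,d\hat P+\frac1n\sum_I\hat n_Ib_I.\tag{6}$$

**Proposition 1 (Scalar estimator).** *With probability at least $0.997$,*

$$|\hat u-\bar u|^2\le Cr^2\Big(\frac{\log T}T+\frac{n^3\log^3n}{T^2}\Big).$$

The session lengths do not depend on the data, so the same sessions serve for all one-dimensional projections. We recombine the projections by $\ell_1$ decoding (Candès & Tao, 2005), which avoids a union bound over coordinates.

**Theorem 2 (Gradient estimation with booked sessions).** *With session lengths fixed in advance, the accuracy and confidence of Theorem 1 are achieved with*

$$\tilde O\Big(\Big(n^2+\frac{n^{3/2}\tilde\sigma}\delta+\frac{\tilde\sigma^2}{\delta^2}\Big)\log\frac1\pi\Big)$$

*queries. Here $\tilde O$ hides logarithms of $n$ and $1+\tilde\sigma/\delta$.*

## 3. Accelerated Algorithms

Section 3.1 analyzes one epoch of an accelerated random-SVRG method. Section 3.2 builds on it an algorithm that calls the estimators above only logarithmically often. We write $D_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^\top(x-y)$.

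### 3.1. An Epoch with a Noisy Anchor

Let $\phi$ be a finite average of convex $2L$-smooth functions $\phi_l$, and assume that $\Phi=\phi+\psi$ is bounded below. An epoch starts from an anchor $\tilde x$ and a point $v_0$, both in $\operatorname{dom}\psi$, and from an estimate $\bar z=\nabla\phi(\tilde x)+e$. With $y_t=(1-\theta)\tilde x+\theta v_t$, it iterates

$$\boxed{\;g_t=\nabla\phi_{l_t}(y_{t-1})-\nabla\phi_{l_t}(\tilde x)+\zeta_t+\bar z,\qquad v_t=\operatorname{Prox}_{\psi/\gamma}[v_{t-1}-g_t/\gamma].\;}\tag{A}$$

The $l_t$ are uniform and independent of each other and of $e$. The noise $\zeta_t$ is centered given the past and $l_t$. The epoch ends at an independent geometric time $\tau\ge1$ with mean $m\ge2$, and returns $(\tilde x^+,v^+)=(y_\tau,v_\tau)$.

Iteration (A) follows Allen-Zhu (2017) and Zhou et al. (2018), with random epoch lengths as in Lei & Jordan (2017) and Kulunchakov & Mairal (2019). We analyze it directly for two reasons. The same error $e$ is reused throughout the epoch, so $g_t$ is not conditionally unbiased. We also need to keep a Bregman term that is usually discarded.

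**Proposition 2 (Key relation).** *Assume $0<\theta\le1/2$, $\gamma\ge8L\theta$, $\mathbb Ee=0$, $\mathbb E\|e\|^2\le s^2/m$ and $\mathbb E\|\zeta_t\|^2\le s^2$. For any $x\in\operatorname{dom}\psi$, with $G=\Phi-\Phi(x)$,*

$$\mathbb E\Big[\frac{G(\tilde x^+)}\theta+\frac12D_\phi(x,\tilde x^+)+\frac\gamma{2m}\|v^+-x\|^2\Big]\le\frac{1-\theta}\theta G(\tilde x)+\frac\gamma{2m}\|v_0-x\|^2+\frac{3s^2}\gamma.$$

### 3.2. From Gradient Estimates to Minimization

A pool of $O(n\log n)$ open sessions contains every function with nearly the right weight. Its average gradient may be very inaccurate, but its Bregman divergence is close to $D_f$. We thus take the curvature from the pool and the slope from Section 2, as in statistical preconditioning (Shamir et al., 2014).

> **Algorithm 2: Accelerated random-SVRG without indices**
>
> 1. Open $m=\lceil Cn\log n\rceil$ sessions, with hidden indices $i_1,\dots,i_m$. Set $a=x_0$ and
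> $$\theta=\min\Big(\frac12,\sqrt{\frac m{8\kappa}}\Big),\quad\gamma=\frac{m\mu}\theta,\quad s^2=\gamma\varepsilon,\quad b=\Big\lceil\frac{3\tilde\sigma^2}{s^2}\Big\rceil,\quad K=\Big\lceil\frac{48}\theta\Big\rceil.$$
> 2. Repeat the following stage $R=\lceil\log_4((1+\kappa)\Delta_0/\varepsilon)\rceil$ times:
>    - Using new sessions, compute an estimate $\hat g$ of $\nabla f(a)$ with accuracy $\sqrt{\mu\varepsilon}$ and failure probability $1/(100R)$.
>    - For $l=1,\dots,m$, let $\phi_l(x)=\hat g^\top x+\frac{33}{32}D_{f_{i_l}}(x,a)$.
>    - Run $K$ consecutive epochs of (A), starting from $\tilde x=v_0=a$. Compute each $\bar z$ by a pass over the pool at $\tilde x$ and $a$. Replace every required gradient by the mean of $b$ fresh queries.
>    - Replace $a$ by one of the $K$ new anchors, chosen uniformly.
> 3. Output $a$.

Let $x^*$ be the minimizer of $F$. Progress is measured by $V(x)=F(x)-F^*+D_f(x^*,x)$.

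**Theorem 3 (General convergence result).** *With probability at least $0.99$, the pool is such that every stage of the ideal run satisfies*

$$\mathbb E[V(a^+)\mid a]\le\tfrac14V(a)+10\varepsilon.$$

*The output then satisfies $\mathbb E[F(a)-F^*]\le15\varepsilon$. Apart from the estimate $\hat g$, a stage uses $O(m+\sqrt{m\kappa}+S)$ queries in expectation.*

We now insert the estimators of Section 2.

**Corollary 1 (Free sessions).** *Problem (1) can be solved with $\tilde O(n^2+\sqrt{n\kappa}+S)$ queries.*

**Corollary 2 (Booked sessions).** *Problem (1) can be solved with $\tilde O(n^2+\sqrt{n\kappa}+n^{3/2}\sqrt S+S)$ queries.*

The pool matters only for the dependence on $\kappa$. Without it, we obtain the noiseless bound of Arjevani et al. (2020) plus the optimal noise term.

**Corollary 3 (One free session at a time).** *If each session must be closed before the next is opened, $\tilde O(n^2+n\sqrt\kappa+S)$ queries suffice.*

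By the next section, this last bound is optimal up to logarithms when $n\sqrt\kappa\le n^2+S$. We do not claim that it is optimal otherwise.

## 4. Lower Bounds

**Theorem 4 (Optimality).** *Let $n$ exceed an absolute constant, and let $\Delta_0\ge200\kappa\varepsilon$. Consider an algorithm that uses at most $T$ queries and solves every instance of (1), in every dimension, with probability at least $2/3$. Then*

$$T\ge c\,(n^2+\sqrt{n\kappa}+S).\tag{7}$$

*If its sessions are booked, then in addition*

$$T\ge c\,\frac{n^{3/2}\sqrt S}{\log n}.\tag{8}$$

*The bound (8) already holds for one-dimensional quadratics with Gaussian perturbations.*

Together with Corollaries 1 and 2, this proves (3) and (4). The bound (7) assembles known arguments, and the new part is (8).

To prove (8), we place the gradients on a fine grid and move a random number of them across each gap. Suppose that fractions of a function could be moved. Adding $\alpha$ to all these flows would shift the mean, while changing only the two extreme frequencies, each by $\alpha/n$. This takes $n^2/\alpha^2$ sessions to detect.

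Actual flows are integers, and both of our estimators exploit this fact. The core of the proof is that booked sessions cannot detect integrality on a grid finer than about $\tilde\sigma\sqrt{n/T}$. We show that the probability of any event extends to an entire function of each flow, with slow growth. Poisson summation then allows us to replace a Gaussian flow on $\mathbb Z$ by one on $\mathbb R$, as in the smoothing of lattices by Micciancio & Regev (2007).

## A. Useful Mathematical Results

**Lemma A.1 (Boosting; Nemirovski & Yudin, 1983; Hsu & Sabato, 2016).** *From $O(\log(1/\pi))$ independent vectors, each within $r$ of $u$ with probability at least $3/4$, one can select a vector within $3r$ of $u$ with probability at least $1-\pi$.*

*Proof.* Select the vector at the center of the smallest ball that contains a strict majority of the vectors. By Hoeffding's inequality, a strict majority lies within $r$ of $u$ with probability at least $1-\pi$. The selected ball then has radius at most $2r$ and contains one of those vectors. ∎

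**Lemma A.2 (Decoding from projections).** *Suppose that a measurable function $\hat u$ satisfies $|\hat u(\omega)-\omega^\top\bar u|\le r$ with probability at least $0.9$ over $\omega\sim\mathcal N(0,I_p)$. Draw $Q=\lceil Cp\rceil$ independent directions $\omega_l$. With probability at least $0.95$, every minimizer $\hat g$ of $\sum_l|\hat u(\omega_l)-\omega_l^\top g|$ is within $20r$ of $\bar u$.*

*Proof.* Let $\chi(\omega)=1$ when the inequality holds, and $\chi(\omega)=-1$ otherwise. For a unit vector $z$, Cauchy–Schwarz gives

$$\mathbb E[\chi(\omega)|\omega^\top z|]\ge\sqrt{2/\pi}-2\sqrt{0.1}>0.16.$$

Consider the supremum, over $\|z\|\le1$, of this expectation minus its empirical version. It is nonnegative, and by symmetrization and contraction its mean is at most $2\sqrt{p/Q}$. By Markov's inequality, with probability at least $0.95$ we have $\sum_l\chi(\omega_l)|\omega_l^\top z|\ge0.1Q\|z\|$ for all $z$.

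Now take $z=\hat g-\bar u$ and $e_l=\hat u(\omega_l)-\omega_l^\top\bar u$. Optimality and the triangle inequality give

$$0\ge\sum_l\big(|e_l-\omega_l^\top z|-|e_l|\big)\ge\sum_l\chi(\omega_l)|\omega_l^\top z|-2Qr\ge Q(0.1\|z\|-2r).\qquad∎$$

For $H\ge1$ and $\alpha\in[0,1]$, let $\nu_\alpha^{\mathbb R}$ be the law on $[\alpha-H,\alpha+H]$ with density proportional to $e^{-(z-\alpha)^2/2H}$. Let $\nu_\alpha^{\mathbb Z}$ be the law on the integers of this interval with the same weights.

**Lemma A.3 (Smoothing the integers).** *Let $H$ exceed an absolute constant. If $\Psi$ is entire and $|\Psi(z)|\le e^{|z|^2/8H}$ on $\mathbb C$, then*

$$\Big|\int\Psi\,d\nu_\alpha^{\mathbb Z}-\int\Psi\,d\nu_\alpha^{\mathbb R}\Big|\le Ce^{-H/4}.$$

*Proof.* Let $g(z)=(2\pi H)^{-1/2}e^{-z^2/2H}\Psi(\alpha+z)$. Since $|\alpha+z|^2\le2+2|z|^2$,

$$|g(x+\mathrm iy)|\le CH^{-1/2}e^{(3y^2-x^2)/4H}.$$

Shifting the contour to $y=-2H\xi/3$ gives $|\int g(x)e^{-\mathrm i\xi x}dx|\le Ce^{-H\xi^2/3}$. Poisson summation then yields

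$$\Big|\sum_{k\in\mathbb Z}g(k-\alpha)-\int_{\mathbb R}g\Big|\le Ce^{-H}.$$

Removing the arguments of modulus greater than $H$ changes the sum and the integral by $O(e^{-H/4})$, and both are $O(1)$. The case $\Psi=1$ shows that both normalizing constants are $1+O(e^{-H/4})$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Lemma 1

Fix the landmarks and a point $y$. Given the shifts other than $E_l$, the event $\{l(y)=l\}$ is, up to a null set, $\{\tilde\sigma E_l>a\}$ for some real $a$. The event $\{l(y)=l,\ M(y)>t\}$ is then $\{\tilde\sigma E_l>a+t\}$. Its probability is at least $e^{-t/\tilde\sigma}$ times that of the first. Summing over $l$ gives

$$\mathbb P(M(y)\le t)\le t/\tilde\sigma.$$

Hence $\mathbb P(A_i>t)\le8/t$ for $t\ge1$. It follows that $\max_iA_i\le800n$ with probability at least $0.99$, and that $\mathbb E\min(A_i,800n)\le1+8\log(800n)$. By Markov's inequality, $A\le C\log n$ with probability at least $0.98$.

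With probability at least $0.98$, every index has a landmark and $\max_lE_l\le\log(100m_0)$. The smallest score of $u_i$ is then at most $\tilde\sigma$. Therefore $\|u_i-z_{l(u_i)}\|\le\tilde\sigma(1+\log(100m_0))$. ∎

### B.2. Proof of Lemma 2

Each score is $1$-Lipschitz. Thus $M$ is $2$-Lipschitz, and $M(Y)>2r_j$ implies $l(Y)=l(u_i)$.

Draw the readings of all levels in advance, independently of the coin flips. Let $\tau$ be the first level that passes the margin test. The test passes whenever $4r_j<M(u_i)$, so $2^\tau\le A_i$.

Given the readings, level $j\le\tau$ is reached with probability $2^{-j}$. Therefore $W_t$ equals $2^\tau$ with probability $2^{-\tau}$, and is zero otherwise. This gives the first two relations. The third follows from $\sum_{j\le\tau}2^{-j}4^j\le2\cdot2^\tau$. ∎

### B.3. Proof of Theorem 1

The expected number of readings is at most $m_0+2N$. Give each of them failure probability $1/(100(m_0+2N))$. The real and ideal runs then agree with probability at least $0.99$, and a reading of level $j$ costs $O(4^j\log N)$.

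Condition on a partition satisfying Lemma 1, and let $n_l=\#\{i:l(u_i)=l\}$. By Lemma 2,

$$\mathbb Ep_l=\frac{n_l}n\qquad\text{and}\qquad\sum_l\operatorname{Var}(p_l)\le\frac{\mathbb E[W_1^2]}N\le\frac AN.$$

By Chebyshev's inequality and a union bound, some rounded count is wrong with probability at most $4n^2A/N\le0.01$.

Given the index, $X_t$ is independent of $W_t$. The independent vectors $W_t(X_t-z_{l_t})$ therefore have mean $\bar u-\sum_ln_lz_l/n$. Their second moment is at most

$$A\Big(\tilde\sigma^2+\max_i\|u_i-z_{l(u_i)}\|^2\Big)\le C\tilde\sigma^2\log^3n.$$

Their average is thus within $\delta$ of its mean with probability at least $0.99$. If the counts are also correct, then $\|\hat g-\bar u\|\le\delta$.

By Lemma 2, the conditional expected cost is $O(N\log n\log N)$. Stop the algorithm, with an arbitrary output, if it exceeds $100$ times this bound. It then has a deterministic budget and succeeds with probability at least $0.9$. Run it with $\delta/3$ in place of $\delta$ and apply Lemma A.1. ∎

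### B.4. Proof of Proposition 1

Condition on the landmarks, and assume that every index occurs among them. Then $U$ contains every $u_i$.

*The set $U$.* Each interval satisfying (5) contains a landmark, so $U$ has at most $m_0$ components. Finitely many such intervals cover $U$. Indeed, for each run of $k$ consecutive landmarks spanning at most $4dk$, it suffices to take the two extreme intervals of length $4dk$ containing the run. A minimal subcover covers each point at most twice. Since $d^2\le4r^2n\Lambda/T$, we get

$$|U|\le8dm_0\qquad\text{and}\qquad|U|^2\le Cr^2n^3\log^3n/T.\tag{9}$$

If $t\notin U$ and $h\ge d$, the interval $[t-2h,t+2h]$ contains fewer than $h/d$ landmarks. Each $u_i$ has its own landmark within distance $d$. Hence

$$\#\{i:|u_i-t|\le h\}<h/d.\tag{10}$$

In particular, no $u_i$ lies within $d$ of $t$.

*The counts.* Fix $t\notin U$. By telescoping, and because $J\ge j_0$, the variable $n\hat P((-\infty,t])$ has mean $n\,\mathbb P(Y_J\le t)=\#\{i:u_i\le t\}$.

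A session of level $j\ge1$ contributes only if $|u_i-t|\le2^{1-j}r$. By (10), this never happens for $j>j_0$, and it has probability at most $2^{j_0-j+1}/n$ otherwise. The variable is thus a sum of independent terms bounded by $n4^{j_0}/T\le1/\Lambda$. Its variance is at most

$$\frac{n^2}T+\sum_{j=1}^{j_0}\frac{n4^j}T\,2^{j_0-j+1}\le\frac5\Lambda.$$

By Bernstein's inequality, rounding fails with probability at most $2e^{-c\Lambda}$. There are fewer than $m_0$ midpoints. If the constant in $\Lambda$ is large enough, all the $\hat n_I$ are correct with probability at least $0.999$.

*The Lipschitz part.* When the counts are correct,

$$\hat u-\bar u=\int q\,d\hat P-\frac1n\sum_iq(u_i).$$

The right-hand side has mean at most $2^{-J}r=r/\sqrt T$ in absolute value. Its variance is at most

$$\frac{|U|^2}T+\sum_{j=1}^J\frac{4^j}T(3\cdot2^{-j}r)^2=\frac{|U|^2+9Jr^2}T.$$

We conclude with (9) and Markov's inequality at level $0.001$. ∎

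### B.5. Proof of Theorem 2

Take vector readings according to the design of Section 2.3. There are $O(T)$ of them. With $O(T\log^2T)$ queries in total, all are accurate with probability at least $0.99$. We work in the ideal run.

Let $\omega$ be an independent standard Gaussian vector, and let $r=C\tilde\sigma\sqrt{\log T}$. By a union bound, with probability at least $0.999$, every reading satisfies $|\omega^\top(Y-u_i)|\le2^{-j}r$, where $j$ is its level and $i$ its index.

Let $\hat u(\omega)$ be the estimator (6) applied to the projected readings. For fixed $\omega$, Proposition 1 applies once any offending projection is replaced by $\omega^\top u_i$. Hence, with probability at least $0.996$ over the data and $\omega$,

$$|\hat u(\omega)-\omega^\top\bar u|^2\le C\tilde\sigma^2\log T\,\Big(\frac{\log T}T+\frac{n^3\log^3n}{T^2}\Big).$$

By Markov's inequality, with probability at least $0.96$ over the data, this holds for a set of directions of Gaussian measure at least $0.9$.

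The right-hand side is at most $(\delta/60)^2$ for some admissible $T=\tilde O(n^2+n^{3/2}\tilde\sigma/\delta+\tilde\sigma^2/\delta^2)$. Lemma A.2 then gives accuracy $\delta/3$ with overall probability at least $0.9$. Lemma A.1 completes the proof. ∎

### B.6. Proof of Proposition 2

Run (A) indefinitely, and write $g_t=\nabla\phi(y_{t-1})+\omega_t+e$ and $R_t=\|v_t-x\|^2$. The vector $\omega_t$ is centered given the past and $e$. The standard inequality $\|\nabla\phi_l(y)-\nabla\phi_l(\tilde x)\|^2\le4LD_{\phi_l}(\tilde x,y)$ gives

$$\mathbb E\|\omega_t\|^2\le4L\,\mathbb ED_\phi(\tilde x,y_{t-1})+s^2.\tag{11}$$

*One step.* Smoothness of $\phi$ and convexity of $\psi$ yield

$$\begin{aligned}\frac{G(y_t)-(1-\theta)G(\tilde x)}\theta\le{}&-\frac{1-\theta}\theta D_\phi(\tilde x,y_{t-1})-D_\phi(x,y_{t-1})\\&+\nabla\phi(y_{t-1})^\top(v_t-x)+\psi(v_t)-\psi(x)+L\theta\|v_t-v_{t-1}\|^2.\end{aligned}$$

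Optimality of $v_t$ yields

$$g_t^\top(v_t-x)+\psi(v_t)-\psi(x)\le\frac\gamma2\big(R_{t-1}-R_t-\|v_t-v_{t-1}\|^2\big).$$

Moreover, $\mathbb E[\omega_t^\top(v_{t-1}-x)]=0$ and

$$-\omega_t^\top(v_t-v_{t-1})\le\frac{\|\omega_t\|^2}\gamma+\frac\gamma4\|v_t-v_{t-1}\|^2.$$

Combine these relations with (11). Since $L\theta\le\gamma/4$ and $4L/\gamma\le(1-\theta)/\theta$,

$$\mathbb E\Big[\frac{G(y_t)}\theta+D_\phi(x,y_{t-1})+\frac\gamma2(R_t-R_{t-1})\Big]\le\frac{1-\theta}\theta G(\tilde x)+\frac{s^2}\gamma-\mathbb E[e^\top(v_t-x)].\tag{12}$$

*The anchor error.* Let $\bar v_t$ be the iterates obtained with the same $l_t$ but with $e=0$ and all $\zeta_t=0$. They are independent of $e$.

The map $v\mapsto v-\gamma^{-1}\nabla\phi_l((1-\theta)\tilde x+\theta v)$ is a gradient step of size $1/\gamma$ on a convex $2L\theta$-smooth function. It is therefore nonexpansive, as is the proximal operator. Since $\zeta_t$ is conditionally centered, $a_t=(\mathbb E\|v_t-\bar v_t\|^2)^{1/2}$ satisfies

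$$a_t^2\le\Big(a_{t-1}+\frac s{\gamma\sqrt m}\Big)^2+\frac{s^2}{\gamma^2}.$$

By induction, $a_t\le\frac s\gamma\big(t/\sqrt m+\sqrt t\big)$. Hence

$$|\mathbb E[e^\top(v_t-x)]|=|\mathbb E[e^\top(v_t-\bar v_t)]|\le\frac{s^2}\gamma\Big(\frac tm+\sqrt{\frac tm}\Big).\tag{13}$$

*Averaging over $\tau$.* Since $G$ is bounded below, (12) and (13) show that all the expectations in (12) grow at most polynomially in $t$. We may thus multiply (12) by $\mathbb P(\tau=t)$ and sum over $t$. The bound (13) contributes at most $2s^2/\gamma$.

For any nonnegative sequence $(Z_t)$ independent of $\tau$, we have $\mathbb EZ_{\tau-1}=\frac1m\mathbb EZ_0+(1-\frac1m)\mathbb EZ_\tau$. Applying this to $R_t$ and to $D_\phi(x,y_t)$ gives the result. ∎

### B.7. Proof of Theorem 3

By Chernoff's inequality, with probability at least $0.99$, every index occurs in the pool between $\frac{32}{33}\frac mn$ and $\frac{34}{33}\frac mn$ times. Fix such a pool. In every stage,

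$$D_f\le D_\phi\le\tfrac{17}{16}D_f.\tag{14}$$

The $\phi_l$ are convex and $2L$-smooth, and $\gamma\ge8L\theta$. The noise assumptions of Proposition 2 hold because $2(33/32)^2\tilde\sigma^2/b\le s^2$.

Condition on $a$ and $\hat g$. Put $e_0=\hat g-\nabla f(a)$ and $G=\Phi-\Phi(x^*)$. Since $\phi(x)=\hat g^\top x+D_\phi(x,a)$,

$$G(x)=F(x)-F^*+e_0^\top(x-x^*)+(D_\phi-D_f)(x,a)-(D_\phi-D_f)(x^*,a).$$

Strong convexity and $\|e_0\|^2\le\mu\varepsilon$ give $|e_0^\top(x-x^*)|\le\frac12(F(x)-F^*)+\varepsilon$. Together with (14), this yields

$$G(x)\ge\tfrac12(F(x)-F^*)-\tfrac1{16}V(a)-\varepsilon,\qquad G(a)\le\tfrac32V(a)+\varepsilon.\tag{15}$$

In particular, $\Phi$ is bounded below. Let $\tilde x_1,\dots,\tilde x_K$ be the new anchors. Summing Proposition 2 with $x=x^*$ over the $K$ epochs gives

$$\begin{aligned}\sum_{k=1}^K\mathbb E\Big[G(\tilde x_k)+\frac12D_\phi(x^*,\tilde x_k)\Big]&\le\frac{1-\theta}\theta\big(G(a)-\mathbb EG(\tilde x_K)\big)+\frac\mu{2\theta}\|a-x^*\|^2+3K\varepsilon\\&\le\frac{3V(a)+2\varepsilon}\theta+3K\varepsilon.\end{aligned}$$

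Divide by $K\ge48/\theta$, and use (14) and (15) on the left. We obtain $\frac12\mathbb EV(a^+)\le\frac18V(a)+5\varepsilon$, which is the claimed recursion.

Initially, $V(x_0)\le\Delta_0+\frac L2\|x_0-x^*\|^2\le(1+\kappa)\Delta_0$. After $R$ stages, $\mathbb EV(a)\le\varepsilon+\frac{40}3\varepsilon\le15\varepsilon$.

An epoch uses $4mb$ queries in expectation, and $Kmb=O(m/\theta+S)=O(m+\sqrt{m\kappa}+S)$. ∎

### B.8. Proofs of Corollaries 1, 2 and 3

Run Algorithm 2 with $\varepsilon/150$ in place of $\varepsilon$, and stop it at ten times the bound on its expected cost. A bad pool or a failed estimate has probability at most $0.02$. By Markov's inequality, an inaccurate ideal output and a budget overrun each have probability at most $0.1$. Theorem 1 then gives Corollary 1.

The number of queries to each pool session depends only on the $l_t$ and on the epoch lengths. These can be drawn beforehand, so the pool can be booked. Theorem 2 then gives Corollary 2.

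For Corollary 3, use no pool. Take $\phi_i=f_i$ and $m=n^2$, and open a new session for each step of (A). The proof of Theorem 3 applies with $G=F-F^*$. It remains to supply a centered anchor error with variance at most $s^2/m$. We do so by multilevel debiasing (Rhee & Glynn, 2015; Asi et al., 2021).

Let $J=\lceil\log_2(100KR)\rceil$ and $\delta^2=s^2/(m(1+6J))$. For $j<J$, let $\hat g_j$ and $\hat g_j'$ be independent ideal outputs of Theorem 1 at $\tilde x$, with accuracy $2^{-j/2}\delta$ and $\pi=1/(200JKR)$. Put $\hat g_J=\nabla f(\tilde x)$. With independent Bernoulli variables $B_j$ of mean $2^{-j}$, set

$$\bar z=\hat g_0+\sum_{j=1}^J2^jB_j(\hat g_j-\hat g_{j-1}').$$

By telescoping, $\mathbb E\bar z=\nabla f(\tilde x)$. By independence, its variance is at most $(1+6J)\delta^2=s^2/m$.

The real algorithm computes only the terms with $B_j=1$, and aborts if $B_J=1$. Over the whole run, it differs from the ideal one with probability at most $0.02$. The expected cost of one anchor is

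$$\sum_{j<J}2^{-j}\,\tilde O(n^2+2^j\tilde\sigma^2/\delta^2)=\tilde O(mb).$$

The total is therefore $\tilde O(m+\sqrt{m\kappa}+S)$ with $m=n^2$. ∎

### B.9. Proof of Theorem 4

Except for the term $\sqrt{n\kappa}$, we take $\psi=0$, $x_0=0$ and $f_i(x)=\frac\mu2x^2-u_ix$ on $\mathbb R$. Gradients are perturbed by $\mathcal N(0,\tilde\sigma^2)$ noise, so a query amounts to one draw from $\mathcal N(u_i,\tilde\sigma^2)$. Since $F(x)-F^*=(\mu x-\bar u)^2/2\mu$, success means

$$|\mu x-\bar u|\le\delta:=\sqrt{2\mu\varepsilon}.$$

**The bound (7).** First compare the two instances in which all the $u_i$ equal $2\delta$, or all equal $-2\delta$. The Kullback–Leibler divergence is $16/S$ per query, so Pinsker's inequality gives $T\ge cS$.

Next, following Arjevani (2017), split the $u_i$ as evenly as possible between two points at distance $3n\delta$, placed so that $\bar u=0$. Moving one of them to the other point changes $\bar u$ by $3\delta$. Even if $u_i$ is revealed, the divergence is $O(1/n^2)$ per session. Hence $T\ge cn^2$.

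This also covers the term $\sqrt{n\kappa}$ when $\kappa\le161n$. Otherwise, we use Theorem 8 of Woodworth & Srebro (2016). It concerns randomized algorithms with exact, indexed access to the values and gradients of $L$-smooth, $\mu$-strongly convex components on a convex domain of sufficiently large dimension. If $\kappa>161n$ and $\Delta_0>60\varepsilon'\sqrt{\kappa/n}$, it states that an expected error below $\varepsilon'$ requires

$$\Omega\Big(\sqrt{n\kappa}\,\log\Big(\frac{\Delta_0}{\varepsilon'}\sqrt{\frac n\kappa}\Big)\Big)$$

queries in the worst case.

Their oracle can simulate sessions, with $\psi$ the indicator of the domain. Run our algorithm $R'=\lceil\log_3(\Delta_0/\varepsilon)\rceil$ times, and return the best point among the outputs and $x_0$. This uses at most $(T+2n)R'$ queries and has expected error at most $2\varepsilon$.

Take $\varepsilon'=3\varepsilon$. Since $\Delta_0\ge200\kappa\varepsilon$, the logarithm above is at least $\frac12\log(\Delta_0/\varepsilon)$. Hence $T+2n\ge c\sqrt{n\kappa}$. Together with $T\ge cn^2$ and $T\ge cS$, this proves (7).

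**The bound (8).** By (7), we may assume $T\ge n^2$, at the cost of a constant factor. Set

$$H=\lceil8\log n\rceil,\qquad K=\Big\lfloor\frac n{10H}\Big\rfloor,\qquad\alpha=\frac n{30\sqrt T},\qquad d=\frac{4n\delta}{\alpha K}.$$

Let $c_0$ be a small absolute constant. If $T>c_0n^3/H^2$, multiplying by $T\ge cS$ gives (8). If $Td^2>n\tilde\sigma^2/2$, substituting $d=120\delta\sqrt T/K$ also gives (8). We therefore assume

$$T\le c_0n^3/H^2\qquad\text{and}\qquad Td^2\le n\tilde\sigma^2/2,\tag{16}$$

and derive a contradiction.

*Step 1: the instances.* Consider sites numbered $0,\dots,K$, equally spaced at distance $d$. Give each interior site multiplicity $k_l=5H$. Split the rest of the $n$ functions as evenly as possible between the two end sites. Translate the grid so that the mean is zero.

For $h\in[-H,H+1]^K$, move a mass $h_l$ from site $l-1$ to site $l$. With $h_0=h_{K+1}=0$, the multiplicities and the mean become

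$$k_l(h)=k_l+h_l-h_{l+1},\qquad\bar u(h)=\frac dn\sum_{l=1}^Kh_l.$$

For large $n$, all multiplicities are at least $H$, and those of the end sites are at least $n/5$.

An integer vector $h$ defines an instance of (1). For any $h$, we can still run the algorithm, within its budget, on sessions that fall at site $l$ with probability $k_l(h)/n$. Let $\Psi(h)$ be the probability that its output satisfies $\mu x>2\delta$. For $\beta\in\{0,\alpha\}$, let $\Psi_\beta^{\mathbb Z}$ and $\Psi_\beta^{\mathbb R}$ be the averages of $\Psi$ under $(\nu_\beta^{\mathbb Z})^{\otimes K}$ and $(\nu_\beta^{\mathbb R})^{\otimes K}$.

*Step 2: a correct algorithm separates the integer priors.* Apply Lemma A.3 to $z/(C\sqrt H)$ and to $z^2/(CH)$. It shows that $\nu_\beta^{\mathbb Z}$ has mean $\beta+O(\sqrt H/n^2)$ and variance $O(H)$. By Chebyshev's inequality and (16),

$$\mathbb P\Big(\Big|\frac1K\sum_lh_l-\beta\Big|\ge\frac\alpha4\Big)\le\frac{CH}{K\alpha^2}\le\frac{CH^2T}{n^3}\le0.05,$$

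provided $c_0$ is small enough.

Outside this event, $|\bar u|<\delta$ if $\beta=0$, and $|\bar u-4\delta|<\delta$ if $\beta=\alpha$. The initial gap is then at most $25\varepsilon\le\Delta_0$, so the algorithm succeeds with probability at least $2/3$. Thus

$$\Psi_\alpha^{\mathbb Z}-\Psi_0^{\mathbb Z}\ge2\cdot0.95\cdot\tfrac23-1>0.26.\tag{17}$$

*Step 3: the real priors are close.* The vectors $h$ and $h+\alpha\mathbf 1$ give the same site probabilities, except for a change of $\alpha/n$ at each end. The $\chi^2$-divergence between the two site distributions is at most $10\alpha^2/n^2$. At most $T$ sessions are queried, and $\nu_\alpha^{\mathbb R}$ is the translate of $\nu_0^{\mathbb R}$ by $\alpha$. Pinsker's inequality gives

$$|\Psi_\alpha^{\mathbb R}-\Psi_0^{\mathbb R}|\le\sqrt{5T\alpha^2/n^2}<0.08.\tag{18}$$

*Step 4: booked sessions do not detect integrality.* We may hand the algorithm all the observations of a session when it is opened. Fix all coordinates of $h$ except $h_l=z$. Let $\mathbb E_0$ denote expectation when $z=0$.

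Given the past, session $t$ has a fixed length $B_t$. This is the only place where booking is used. Let $P_k$ be the Gaussian density of its $B_t$ observations at site $k$. The density of the observations is

$$Q+\frac zn(P_l-P_{l-1}),\qquad\text{where}\quad Q\ge\frac Hn(P_l+P_{l-1})$$

is their density at $z=0$. Put $X_t=(P_l-P_{l-1})/(nQ)$, evaluated at the observations, so that $|X_t|\le1/H$. Then

$$\Psi(h)=\mathbb E_0\Big[\mathbf 1\{\mu x>2\delta\}\prod_t(1+zX_t)\Big].$$

This is a polynomial in $z$, which we extend to $\mathbb C$. Given the past, $X_t$ is centered under $\mathbb E_0$, and its variance is at most

$$\frac1{nH}\int\frac{(P_l-P_{l-1})^2}{P_l+P_{l-1}}\le\frac2{nH}\int\big(\sqrt{P_l}-\sqrt{P_{l-1}}\big)^2=\frac4{nH}\big(1-e^{-B_td^2/8\tilde\sigma^2}\big)\le\frac{B_t}{4HT}.$$

The last inequality uses (16). For every complex $z$, the partial products of

$$|1+zX_t|^2\exp\Big(-\frac{|z|^2B_t}{4HT}\Big)$$

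therefore form a supermartingale. Since $\sum_tB_t\le T$, we get $\mathbb E_0\prod_t|1+zX_t|^2\le e^{|z|^2/4H}$. By Cauchy–Schwarz, $|\Psi|\le e^{|z|^2/8H}$.

Lemma A.3 thus applies to each coordinate, whatever the values of the others. Replacing the $K$ coordinates one at a time gives

$$|\Psi_\beta^{\mathbb Z}-\Psi_\beta^{\mathbb R}|\le CKe^{-H/4}\le C/n\qquad\text{for }\beta\in\{0,\alpha\}.$$

For large $n$, this contradicts (17) and (18), which proves (8). ∎
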